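# The Exact Price of Fast Smoothing Parameters Selection in Smoothing Spline ANOVA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline ANOVA model has one smoothing parameter for each penalized component, and large models have too many to search over. Skipped iterations, reparameterizations and subsampling make the selection fast. In this article, we determine how much accuracy a fast method must give up. Let $R_*$ be the risk under the best choice of all $S$ smoothing parameters. For cubic splines, we show that a one-dimensional search, which gives all components equal degrees of freedom, has loss at most $R_*^{9/10}$, up to a factor $S$ and logarithms. This holds for every design and every bounded regression function, with or without interactions. Under the randomized exponential time hypothesis, no polynomial-time method improves the exponent $9/10$ once $S$ grows faster than $\log n/\log\log n$, even if it is told the regression function. In particular, every fast method is held to the rate $n^{-4/5}$ on some additive models where the optimal smoothing parameters give $n^{-8/9}$. The threshold is sharp: for $S=O(\log n/\log\log n)$, a polynomial-time algorithm satisfies an oracle inequality with leading constant arbitrarily close to one. For splines of order $m$, the exponent is $(4m+1)/(4m+2)$.

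## 1 Introduction

Suppose that the responses satisfy
$$y_i=\eta(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the design points $x_i=(x_{i\langle1\rangle},\dots,x_{i\langle d\rangle})\in[0,1]^d$ are fixed and the errors are independent standard normal variables. A smoothing spline ANOVA model approximates $\eta$ by $f=f_0+f_1+\dots+f_S$. Here $f_0$ is an unpenalized polynomial, and the other terms are main effects or parts of interactions (Wahba, 1990; Gu, 2013). The estimate minimises
$$\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+P_\lambda(f),\qquad P_\lambda(f)=\sum_{\delta=1}^S\lambda_\delta J_\delta(f_\delta),\tag{2}$$
where $J_\delta$ is a quadratic roughness penalty. Its accuracy depends on all coordinates of $\lambda=(\lambda_1,\dots,\lambda_S)$.

For $S=1$, the selection problem is well understood. The $C_L$ criterion of Mallows (1973) and the generalized cross-validation of Craven and Wahba (1979) are asymptotically optimal under mild conditions (Li, 1986). Kneip (1994) gave finite-sample bounds for ordered smoothers. The criteria may have several local minima, but a search over one variable is cheap.

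For several parameters, a global minimiser of $C_L$ still has good statistical properties (Arlot and Bach, 2009). The difficulty is to find it. Gu and Wahba (1991) developed a Newton method, whose starting values are often used without iteration; this is the skip algorithm. Helwig and Ma (2015) kept one parameter for each predictor. Wood (2011) and Wood et al. (2017) gave fast local optimizers for generalized additive models. Sun, Zhong and Ma (2021) selected the parameters on a subsample of size of order $n^{1/4}$, kept their ratios, and extrapolated their common scale. Their experiments involve up to 87 parameters, while their optimality theory concerns the common scale. None of these methods is guaranteed to approach the best choice of all $S$ parameters.

Work on computational limits has mostly addressed other questions. Stephenson et al. (2021) showed that cross-validation for ridge regression need not be quasiconvex. Sharma (2026) proved hardness results for several configuration problems, including a restricted form of lasso tuning. Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) are closest in spirit to our lower bound. They obtained limits on prediction accuracy from worst-case complexity assumptions, for estimators required to be sparse.

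The asymptotic theory of splines supplies two benchmark rates. With eigenvalues decaying as $k^{-r}$, the risk has order $n^{-pr/(pr+1)}$, where $p\in[1,2]$ measures the smoothness of $\eta$ relative to the penalty (Wahba, 1985; Gu, 2013). Interactions add logarithmic factors (Lin, 2000). Cubic splines have $r=4$, so the extreme rates are $n^{-4/5}$ and $n^{-8/9}$. When covariates are strongly dependent, the value of $p$ can depend on the ratios of the smoothing parameters. Our lower bound rests on this effect.

We ask what risk a polynomial-time selection method can guarantee when the optimal risk is $R_*$. For $S=n^{o(1)}$, and up to factors $n^{o(1)}$, the answer is
$$R_*\quad\text{if }S=O\Big(\frac{\log n}{\log\log n}\Big),\qquad\qquad R_*^{\,\kappa},\ \ \kappa=\frac{2r+1}{2r+2},\quad\text{if }S\gg\frac{\log n}{\log\log n}.$$
The upper bounds are unconditional. The lower bound assumes the randomized exponential time hypothesis and holds at every polynomial level of $R_*$. The exponent $\kappa$ is attained by a one-dimensional search that costs about as much as one Newton iteration. Its analysis uses a bound on the growth of the degrees of freedom of tensor product splines that is valid for arbitrary designs.

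## 2 Smoothing Spline ANOVA Models

### 2.1 Roughness penalties

Fix a spline order $m\ge1$ and a maximal interaction order $q$, and put $r=2m$. Let
$$\mathcal H_1=\Big\{g:\ g^{(m)}\in\mathcal L_2[0,1],\ \int_0^1g^{(k)}=0\ \ (k=0,\dots,m-1)\Big\},$$
with squared norm $\int(g^{(m)})^2$. Component $\delta$ is specified by a set $V_\delta$ of between one and $q$ covariates, and by a polynomial $\phi_\delta$ in the remaining covariates with $|\phi_\delta|\le1$. It consists of the functions
$$f_\delta=\phi_\delta g,\qquad g\in\bigotimes_{j\in V_\delta}\mathcal H_{1\langle j\rangle},\qquad J_\delta(f_\delta)=\int(\partial g)^2,$$
where $\partial$ differentiates $m$ times in each variable of $V_\delta$. The term $f_0$ ranges over a given space of polynomials containing the constants. The $\phi_\delta$ and a basis of this space have rational coefficients.

**Example 2.1.** The tensor product cubic spline on $[0,1]^2$ has $m=2$ and five components. Four have a single variable in $V_\delta$, with $\phi_\delta$ equal to $1$ or to the other variable minus $1/2$. The fifth has $V_\delta=\{1,2\}$.

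**Example 2.2.** The additive model has $S=d$, $V_\delta=\{\delta\}$ and $\phi_\delta=1$. Its unpenalized terms are polynomials of degree less than $m$ in each single variable. Absorbing them into the components gives $f(x)=\sum_\delta f_\delta(x_{\langle\delta\rangle})$ and $P_\lambda(f)=\sum_\delta\lambda_\delta\int(f_\delta^{(m)})^2$, with no side conditions.

### 2.2 Estimation

We identify a function with its vector of values at the design when convenient, and write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$. Let $Y=(y_1,\dots,y_n)^\top$. A minimiser $\hat f$ of (2) satisfies
$$P_\lambda(\hat f,g)=\langle Y-\hat f,g\rangle_n\quad\text{for every }g\text{ in the model},\tag{3}$$
where $P_\lambda(\cdot,\cdot)$ is the bilinear form of the penalty.

The unpenalized terms span a subspace of $\mathbb R^n$ of dimension $M\ge1$. Let $\Pi$ project onto its orthogonal complement. Let $G_\delta$ be the matrix of the reproducing kernel of component $\delta$ at the design, and put $K_\delta=\Pi G_\delta\Pi/n$. By the representer theorem, the fitted vector is $A(\lambda)Y$, where
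$$I-A(\lambda)=\Pi\Big(I+\sum_\delta\lambda_\delta^{-1}K_\delta\Big)^{-1}\Pi.\tag{4}$$

Define the marginal degrees of freedom $\mathrm{df}_\delta(s)=\operatorname{tr}\{K_\delta(K_\delta+sI)^{-1}\}$. Let $\nu_\delta(s)$ be the number of eigenvalues of $K_\delta$ exceeding $s$. The sum in (4) dominates each of its terms, so
$$\tfrac14\{M+\nu_\delta(\lambda_\delta)\}\le\operatorname{tr}A(\lambda)^2\le\operatorname{tr}A(\lambda)\le M+\sum_{\delta'}\mathrm{df}_{\delta'}(\lambda_{\delta'})\qquad(\delta=1,\dots,S).\tag{5}$$

### 2.3 Unbiased risk estimation

For a symmetric smoothing matrix $A$, the loss, the risk and the $C_L$ criterion are
$$L=\|AY-\eta\|_n^2,\qquad R=\|(I-A)\eta\|_n^2+\frac{\operatorname{tr}A^2}{n},\qquad U=\|(I-A)Y\|_n^2+\frac{2\operatorname{tr}A}{n}.$$
We write $L(\lambda)$, $R(\lambda)$ and $U(\lambda)$ when $A=A(\lambda)$.

## 3 Multiple Smoothing Parameters Selection

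### 3.1 The optimal smoothing parameters

A *problem* consists of a model, a design with rational coordinates, and a mean vector with $\|\eta\|_n\le1$. The model need not contain $\eta$. Fix any integer $c_0\ge r+1$, and define
$$R_*=R(\lambda_*)=\min\{R(\lambda):\lambda\in[n^{-c_0},n^{c_0}]^S\}.$$
Then $1/n\le R_*\le2$. Throughout, $C$ denotes a constant depending only on $m$, $q$ and $c_0$, and $n$ is sufficiently large.

A *selector* is a possibly randomized algorithm that receives the model, the design and $Y$, and returns $\hat\lambda\in(0,\infty)^S$. Running time means bit operations. Responses are passed to algorithms rounded to $n$ binary places. Rounding has a negligible effect on $U$, and the rounded variables can be simulated in polynomial time with negligible total variation error.

The following calculation motivates our first algorithm. Let $f_*$ be the fit to the noiseless data $\eta$ at $\lambda_*$. By (3),
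$$P_{\lambda_*}(f_*)=\langle\eta-f_*,f_*\rangle_n\le R_*^{1/2}.$$
Suppose that $\lambda_\delta\le2\lambda_{*\delta}/c$ for every $\delta$. Comparing the noiseless fit at $\lambda$ with $f_*$ in (2) gives
$$\|\{I-A(\lambda)\}\eta\|_n^2\le\|\eta-f_*\|_n^2+P_\lambda(f_*)\le R_*+2R_*^{1/2}/c.\tag{6}$$
This bound does not require the ratios of the $\lambda_\delta$ to be correct. If the variance can be held to about $c^{1/r}R_*$, balancing it against (6) gives $R_*^\kappa$.

### 3.2 The equal degrees of freedom algorithm

Specifying each smoother through its degrees of freedom is a familiar device (Hastie and Tibshirani, 1990). We use one common value and select it from the data.

**Algorithm 1.**

1. For $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$ and each $\delta$, let $\lambda_\delta(k)$ be the smallest integer power of two that is at least $n^{-c_0-1}$ and satisfies $\mathrm{df}_\delta\{\lambda_\delta(k)\}\le k$.
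2. Return the vector $\lambda(k)$ with the smallest value of $U$.

The first step does not use the responses. Given the $K_\delta$, the cost is $O\{(S+\log n)n^3\}$ flops. The algorithm also runs in polynomial time in exact rational arithmetic.

### 3.3 The global algorithm

Near-optimal ratios may have to be located to polynomial precision, so a plain grid has $n^{\Theta(S)}$ points. The next algorithm avoids this cost.

**Algorithm 2.**

1. Cover the range of $\theta=(1/\lambda_1,\dots,1/\lambda_S)$ by boxes $\prod_\delta[2^{j_\delta},2^{j_\delta+1}]$.
2. On each box, replace the inverse in (4) by its Taylor polynomial in $\theta$ of degree $\lceil5\log_2n\rceil$ at the centre. This turns $U$ into a polynomial.
3. Minimise each polynomial globally by bisection, as described in Section S4. Return the candidate with the smallest value of $U$.

## 4 Theoretical Analysis

We first bound the loss of Algorithm 1, then show that its exponent is optimal, and finally locate the threshold in $S$. The proofs follow in the supplementary material.

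The first theorem controls the variance in the calculation of Section 3.1. It needs no condition on the design.

**Theorem 1.** *For every design, every component $\delta$, every $t\ge n^{-c_0}$ and every $c\in[1,n]$,*
$$\mathrm{df}_\delta(t/c)\le(\log n)^C\,c^{1/r}\{M+\nu_\delta(t)\}.$$

**Theorem 2.** *For every problem, with probability $1-O(1/n)$, the output of Algorithm 1 satisfies*
$$L(\hat\lambda)\le S(\log n)^CR_*^{\,\kappa},\qquad\kappa=\frac{2r+1}{2r+2}.$$

For the lower bound we use the randomized exponential time hypothesis. By the sparsification lemma, it may be stated in terms of the number of clauses (Impagliazzo, Paturi and Zane, 2001; Dell et al., 2014).

**Assumption 1.** There is $c_1>0$ such that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{c_1N})$.

Call an integer sequence $S(n)$ *regular* if it is nondecreasing, computable in time polynomial in $n$, and satisfies $S(n+1)\le2S(n)$.

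**Theorem 3.** *Fix a rational $u\in(0,1]$ and $\zeta>0$. There is $\gamma>0$ for which the following holds. Let $S(n)\le n^\gamma$ be regular, with $S(n)\log\log n/\log n\to\infty$. Consider a selector that, for all large $n$ and all additive problems with $S(n)$ covariates, satisfies*
$$R_*\le n^{-u+\zeta}\quad\Longrightarrow\quad\operatorname{pr}\{L(\hat\lambda)\le n^{-\kappa u-\zeta}\}\ge1/2.\tag{7}$$

*(a) Under Assumption 1, it cannot run in time $(\log n)^{c_2S(n)}$, where $c_2>0$ depends only on $c_1$. In particular, it cannot run in polynomial time.*

*(b) If $S(n)$ is at least a positive power of $n$, it cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Both conclusions hold even if the selector is given the mean vector, and even if (7) is required only for $\eta$ in the model. When $u\ge2r/(2r+1)$, one may further restrict to $\sum_\delta\int(\eta_\delta^{(m)})^2\le1$.*

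The theorem does not refer to a selection criterion. It covers every polynomial-time implementation of generalized cross-validation, restricted maximum likelihood, reparameterization or subsample extrapolation. Its time bound is matched, up to the constant in the exponent, by Algorithm 2.

**Theorem 4.** *Algorithm 2 runs in time $(\log n)^{CS}$ times a polynomial in the input length. For every problem and every $\zeta\in(0,1]$, with probability $1-O(1/n)$,*
$$L(\hat\lambda)\le(1+\zeta)R_*+\frac{CS\log n}{\zeta n}.$$

Call an exponent $\kappa'$ *attainable* if some polynomial-time selector satisfies $L(\hat\lambda)\le n^{o(1)}R_*^{\kappa'}$ with probability at least $1/2$, uniformly over problems with $S(n)$ components.

**Corollary 1.** *If $S(n)=O(\log n/\log\log n)$, the exponent $1$ is attainable. If $S(n)=n^{o(1)}$ is regular and $S(n)\log\log n/\log n\to\infty$, then under Assumption 1 the largest attainable exponent is $(2r+1)/(2r+2)$.*

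This loss comes from insisting on an estimate of the form (2). Let $H_k$ be the orthogonal projection onto the span of the unpenalized terms and the leading $k$ eigenvectors of every $K_\delta$.

**Theorem 5.** *Let $\hat k$ minimise $U$ over $H_1,\dots,H_n$. For every problem, with probability $1-O(1/n)$,*
$$\|H_{\hat k}Y-\eta\|_n^2\le20S^{3/2}R_*+C(\log n)/n.$$

Thus, for $S=n^{o(1)}$, eigendecompositions and least squares recover a rate that no fast selector can guarantee. For a single ridge penalty, a comparison of this kind is due to Dhillon et al. (2013).

**Remark 1.** Theorem 3 is a worst-case result. In its designs, covariates are tied to one another, and only a few observations distinguish their effects. We make no hardness claim for designs drawn from a density bounded above and below. The upper bounds take the error variance as known, and their powers of $S$ and $\log n$ are not optimized. Algorithm 2 serves to locate the threshold and is not proposed for practical use.

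## 5 Two Consequences for Cubic Splines

### 5.1 The two classical rates

Take $m=2$, so that $\kappa=9/10$. Ignoring arbitrarily small powers of $n$, Theorems 2 and 3 give the following values above the threshold.

| Optimal risk | Best loss guaranteed in polynomial time |
|---|---|
| $n^{-1}$ | $n^{-9/10}$ |
| $n^{-8/9}$ | $n^{-4/5}$ |
| $n^{-u}$, $0<u\le1$ | $n^{-9u/10}$ |

In the first two rows, the lower bound holds within the unit Sobolev ball. The second row says that computation can take away the whole gain from $p=1$ to $p=2$. The same is true for every $m$, since $\kappa\cdot2r/(2r+1)=r/(r+1)$.

### 5.2 Ratios chosen on a subsample

The same exponent appears with two covariates, and without any complexity assumption, if the ratio is chosen on a small subsample.

**Corollary 2.** *Let $m=2$ and $\zeta>0$. For all large $n$ there are two additive problems with $S=2$, a common design, $\sum_\delta\int(\eta_\delta'')^2\le1$ and $R_*\le n^{-8/9+\zeta}$, with the following property. Suppose that $\hat\lambda_1/\hat\lambda_2$ is computed from the design and a uniform random subsample of size $o(n^{4/5})$. However the common scale is chosen, in one of the two problems $L(\hat\lambda)>n^{-4/5-\zeta}$ with probability at least $1/2-o(1)$.*

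Carrying the ratios over from a subsample, as in Sun, Zhong and Ma (2021), therefore needs further conditions if it is to preserve the optimal rate.

## Supplementary Material

### S1 Proof of Theorem 1

The argument combines the measure-dependent partitions of Birman and Solomyak (1967) with the usual hyperbolic cross expansion.

Fix a component and omit $\delta$. Let $\mu$ put mass $\phi(x_i)^2/n$ at the restriction of $x_i$ to the variables in $V$. Its total mass is at most one, and $\|\phi g\|_n=\|g\|_\mu$. Write $J(g)=\int(\partial g)^2$. The nonzero eigenvalues of $K$ are those of the form $\|\Pi(\phi g)\|_n^2$ relative to $J(g)$. The min-max principle gives two facts.

(F1) If $\|g\|_\mu^2\le vJ(g)$ on a subspace of codimension $k$, then $\nu(v)\le k$.

(F2) If $\|g\|_\mu^2>vJ(g)$ for all nonzero $g$ in a subspace of dimension $k$, then $\nu(v)\ge k-M$. Indeed, $\Pi(\phi g)=\phi g$ after imposing $M$ linear conditions.

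A *shape* is a vector $l=(l_j)_{j\in V}$ of integers $l_j\ge2$, and $|l|=\sum l_j$. The rectangles of shape $l$ are the products of dyadic intervals of lengths $2^{-l_j}$. The intervals are half-open, except that the last includes $1$. For a rectangle $Q$ of volume $|Q|$, put
$$w(Q)=\mu(Q)|Q|^{r-1},\qquad W_l(v)=\#\{Q\text{ of shape }l:\ w(Q)>v\}.$$

**Lemma S1.** *Let $H\ge1$ and $t>0$. Suppose that*
$$W_l(v)\le H\{1+(t/v)^{1/r}\}\quad\text{for all shapes }l\text{ and all }v>0.\tag{8}$$
*Then $\mathrm{df}(s)\le(\log n)^CH\{1+(t/s)^{1/r}\}$ for all $s\ge n^{-c_0-1}$.*

*Proof.* In one variable, let $\mathsf P_k$ be the $\mathcal L_2$ projection onto piecewise polynomials of degree less than $m$ on the dyadic intervals of length $2^{-k}$. Put $\Delta_2=\mathsf P_2$, and $\Delta_k=\mathsf P_k-\mathsf P_{k-1}$ for $k\ge3$. For such an interval $I$, let $\hat I$ be its parent if $k\ge3$, and $[0,1]$ if $k=2$. Then
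$$|\Delta_kg(x)|\le C|I|^{m-1}\int_{\hat I}|g^{(m)}|\qquad(x\in I,\ g\in\mathcal H_1).$$
For $k\ge3$, subtract a Taylor polynomial on $\hat I$ and use the boundedness of the local projections in the supremum norm. For $k=2$, the side conditions give $\sup|g|\le\int|g^{(m)}|$.

Thus $\Delta_kg(x)$ is the integral of $g^{(m)}$ against a kernel bounded by $C|I|^{m-1}1_{\hat I}$. Put $\Delta_l=\bigotimes_j\Delta_{l_j}$, and let $\hat Q$ be the product of the enlarged sides of $Q$. Multiplying the kernels and applying the Cauchy–Schwarz inequality gives
$$\sup_Q|\Delta_lg|^2\le C|Q|^{r-1}\int_{\hat Q}(\partial g)^2.\tag{9}$$
For each shape, the sets $\hat Q$ overlap at most $4^q$ times. By (9), the series $\sum_l\Delta_lg$ converges uniformly. Its sum is $g$, because $g$ is continuous.

Given $v>0$, require $\Delta_lg=0$ on every rectangle $Q$ of shape $l$ with $w(Q)>v$, for all $l$. These are at most $m^q\sum_lW_l(v)$ linear conditions. Under them, (9) yields
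$$\|g\|_\mu\le CJ(g)^{1/2}\sum_l\min\{v,2^{-|l|(r-1)}\}^{1/2}\le C\{vJ(g)\}^{1/2}\log^q(2+1/v).$$
At most $C\log^q(2+1/v)$ shapes have $W_l(v)>0$. Apply (F1) and (8) with $v$ divided by a sufficiently large power of $\log n$. We obtain
$$\nu(v)\le(\log n)^CH\{1+(t/v)^{1/r}\}\qquad(v\ge n^{-c_0-2}).$$

Finally, $\mathrm{df}(s)=\int_0^\infty\nu(v)s(s+v)^{-2}\,dv$. The range $v<s/n$ contributes at most one, since $\nu\le n$. The rest gives the stated bound, since $r>1$. ∎

**Lemma S2.** *For every $t\ge n^{-c_0}$, condition (8) holds with $H=C(\log n)\{M+\nu(t)\}$.*

*Proof.* Fix a smooth function $\psi$ supported in $(-1,2)$, equal to one on $[0,1]$, and with integral zero. For a dyadic interval $I$ with left endpoint $z$ and $|I|\le1/4$, let $\psi_I$ be the periodization of $\psi\{(x-z)/|I|\}$ with period one. It is smooth and periodic with mean zero, so it lies in $\mathcal H_1$.

Let $\psi_Q$ be the product of these functions over the sides of $Q$. Then $\psi_Q=1$ on $Q$, and $J(\psi_Q)\le C_1|Q|^{1-r}$ for a constant $C_1\ge1$. Call $Q$ *heavy* if $w(Q)>C_1t$.

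Classify the rectangles of one shape by their positions modulo four in each variable. Within a class, the $\psi_Q$ have disjoint supports. Hence $\|g\|_\mu^2>tJ(g)$ for every nonzero combination of the $\psi_Q$ with $Q$ heavy in that class. By (F2), each shape has at most $4^q\{M+\nu(t)\}$ heavy rectangles.

Fix $l$. Join $(2,\dots,2)$ to $l$ by a chain of shapes, increasing one coordinate by one at each step. The rectangles of these shapes form a binary forest with at most $4^q$ roots. A heavy rectangle has $|Q|^{r-1}>n^{-c_0}$, so only $O(\log n)$ shapes in the chain contain one. A maximal nonheavy rectangle is a root or has a heavy parent. There are therefore at most $C(\log n)\{M+\nu(t)\}$ maximal nonheavy rectangles.

Every nonheavy rectangle of shape $l$ lies in one of them, say $Q'$. If $Q'$ contains $2^i$ rectangles of shape $l$, their weights sum to $2^{-i(r-1)}w(Q')$. The number with weight above $v$ is thus at most
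$$\min\{2^i,\ 2^{-i(r-1)}C_1t/v\}\le(C_1t/v)^{1/r}.$$
Summing over $Q'$ and adding the heavy rectangles of shape $l$ proves (8). ∎

Theorem 1 follows from the two lemmas with $s=t/c$.

### S2 Proof of Theorem 2

We use a standard oracle inequality; compare Li (1986) and Arlot and Bach (2009).

**Lemma S3.** *Let $\mathcal A$ be a fixed finite family of symmetric matrices with spectra in $[0,1]$. Let $\hat A\in\mathcal A$ minimise $U$ to within $1/n$. For $\zeta\in(0,1]$, with probability at least $1-1/n$,*
$$L(\hat A)\le(1+\zeta)\min_{\mathcal A}R+\frac{C\log(n|\mathcal A|)}{\zeta n}.$$

*Proof.* With $A'=A^2-2A$, direct expansion gives
$$U-\|\epsilon\|_n^2-R=2\langle(I-A)^2\eta,\epsilon\rangle_n+(\epsilon^\top A'\epsilon-\operatorname{tr}A')/n,$$
$$L-R=-2\langle A(I-A)\eta,\epsilon\rangle_n+(\epsilon^\top A^2\epsilon-\operatorname{tr}A^2)/n.$$
The linear terms have variance at most $4R/n$. Both $A'$ and $A^2$ have operator norm at most one and squared Frobenius norm at most $4nR$.

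Apply the normal tail bound, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a union bound. With probability at least $1-1/n$, both right sides are bounded in absolute value, for all $A\in\mathcal A$, by
$$C\{(Rx/n)^{1/2}+x/n\}\le\zeta R/8+Cx/(\zeta n),\qquad x=\log(n|\mathcal A|).$$
Comparing $U(\hat A)$ with its value at a minimiser of $R$ gives the result. ∎

Put $c=\max\{1,R_*^{-r/(2r+2)}\}$, so that $c\le n^{1/2}$. By Theorem 1 and (5),
$$\mathrm{df}_\delta(\lambda_{*\delta}/c)\le(\log n)^Cc^{1/r}nR_*\qquad(\delta=1,\dots,S).$$
The left side is also at most $n$. Hence Algorithm 1 considers some $k\le(\log n)^Cc^{1/r}nR_*$ that is at least every $\mathrm{df}_\delta(\lambda_{*\delta}/c)$. Since $\lambda_{*\delta}/c\ge n^{-c_0-1}$, this $k$ has $\lambda_\delta(k)\le2\lambda_{*\delta}/c$ for all $\delta$. By (5) and (6),
$$R\{\lambda(k)\}\le R_*+\frac{2R_*^{1/2}}c+\frac{M+Sk}n\le S(\log n)^CR_*^\kappa.$$
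The candidates do not depend on $Y$. Lemma S3 and $R_*\ge1/n$ complete the proof. ∎

### S3 Proofs of Theorem 3 and the corollaries

When two covariates agree on part of the design, their components divide the signal there in proportion to their values of $1/\lambda_\delta$. A few further observations can test linear equations in these shares. We first show that such equations encode satisfiability, and then build the design.

Write $\pi(x,y)=x/(x+y)$. A *share system* in positive unknowns $\theta_1,\dots,\theta_S$ has terms $j=1,\dots,E$. Each term has a rational coefficient $\alpha_j$ and two different indices $\delta_j,\delta_j'$. The terms are partitioned into nonempty sets $\mathcal J$, and within each set the $\delta_j$ are distinct. Each set carries an equation
$$\sum_{j\in\mathcal J}\alpha_j\,\pi(\theta_{\delta_j},\theta_{\delta_j'})=\beta_{\mathcal J},\tag{10}$$
with rational right side. The system has *size at most $Z$* if $S$, $E$ and all $|\alpha_j|,|\beta_{\mathcal J}|$ are at most $Z$.

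**Lemma S4.** *Let $D\ge8$ be an integer and $b=\lfloor\log_8D\rfloor$. Given a 3-CNF formula with $N$ clauses, one can, in time polynomial in $N$ and $D$, either find that it is unsatisfiable or construct a share system with the following properties.*

*(a) It has $2D+\lceil N/b\rceil$ unknowns and at most $9ND$ terms, and all coefficients are bounded by $(3D)^{2D}$.*

*(b) If the formula is satisfiable, the system has a solution with all coordinates in $[1,2D]$.*

*(c) For an absolute constant $C_2$, any positive vector satisfying every equation to within $D^{-C_2D}$ yields a satisfying assignment in polynomial time.*

*Proof.* Grouping constraints over a larger alphabet is a standard device; see Lokshtanov, Marx and Saurabh (2011). Split the clauses into $\lceil N/b\rceil$ blocks of at most $b$ clauses. The variables of a block have at most $8^b\le D$ assignments. If none satisfies the block, stop. Otherwise list its satisfying assignments under the labels $1,\dots,D$, repeating some if necessary.

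The unknowns are reference values $\theta_1,\dots,\theta_{2D}$ and one value $t_i$ for each block $i$. We need two partial fraction expansions.

First, let $\mathcal D$ be $\{1,\dots,D\}$ or $\{D+1,\dots,2D\}$, and let $\varphi:\{1,\dots,D\}\to\{0,1\}$. Put $T(t)=\prod_{\ell\in\mathcal D}(t+\ell)$. Let $p$ be the polynomial of degree less than $D$ with $p(v)=\varphi(v)T(v)$ for $v=1,\dots,D$. Expanding $p/T$ gives
$$\varphi(v)=\sum_{\ell\in\mathcal D}\alpha^\varphi_\ell\,\pi(\ell,v),\qquad\alpha_\ell^\varphi=\frac{p(-\ell)}{\ell\,T'(-\ell)}.$$
Lagrange's formula and $|T'(-\ell)|\ge1$ show that $|\alpha_\ell^\varphi|\le(3D)^{2D}$. Second, in the same way,
$$\prod_{v=1}^D\frac{t-v}{t+v}=1+\sum_{\ell=1}^D\alpha^0_\ell\,\pi(\ell,t),\qquad|\alpha_\ell^0|\le(2D)^D.$$

Impose the equations
$$\pi(\theta_\ell,\theta_1)=\frac{\ell}{\ell+1}\quad(\ell=2,\dots,2D),\qquad\sum_{\ell=1}^D\alpha_\ell^0\,\pi(\theta_\ell,t_i)=-1\quad\text{for each block }i.\tag{11}$$
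For each Boolean variable, list the blocks containing it. For consecutive blocks $i,i'$ in this list, let $\varphi(v)$ and $\varphi'(v)$ be its values in their assignments with label $v$. Impose
$$\sum_{\ell=1}^D\alpha_\ell^\varphi\,\pi(\theta_\ell,t_i)-\sum_{\ell=D+1}^{2D}\alpha_\ell^{\varphi'}\pi(\theta_\ell,t_{i'})=0.\tag{12}$$
There are at most $3N$ equations (12), which gives (a). For (b), take $\theta_\ell=\ell$, and let $t_i$ be a label of the restriction of a satisfying assignment to block $i$.

For (c), suppose that all errors are at most $\xi\le D^{-C_2D}$, and rescale so that $\theta_1=1$. The first equations in (11) give $|\theta_\ell-\ell|=O(D^2\xi)$. Both partial derivatives of $\pi(x,y)$ are bounded by one for $x\ge1$ and $y>0$. Replacing each $\theta_\ell$ by $\ell$ therefore leaves errors at most $D^{O(D)}\xi$. In particular,
$$\prod_{v=1}^D\frac{|t_i-v|}{t_i+v}\le D^{O(D)}\xi.$$

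Let $v_i$ be the label nearest to $t_i$. Every other factor is at least $1/(4D+1)$. For large $C_2$, it follows that $|t_i-v_i|\le D^{O(D)}\xi$. Equation (12) then gives $|\varphi(v_i)-\varphi'(v_{i'})|\le D^{O(D)}\xi<1$. The assignments with labels $v_i$ agree on all shared variables, and together they satisfy the formula. ∎

**Lemma S5.** *Fix a rational $u\in(0,1]$ and $\zeta\in(0,1-\kappa)$. There is $\gamma>0$ such that the following holds for all large $n$ and all integers $Z$ with $\log n\le Z\le n^{2\gamma}$. From a share system of size at most $Z$, one can construct in polynomial time an additive problem with $n$ observations and $S$ covariates, with these properties.*

*(a) If the system has a solution in $[1,Z]^S$, then $\eta$ belongs to the model and $R_*\le n^{-u+\zeta}$. If also $u\ge2r/(2r+1)$, then $\sum_\delta\int(\eta_\delta^{(m)})^2\le1$.*

*(b) With probability $1-o(1)$, simultaneously for all $\lambda$ with $L(\lambda)\le n^{-\kappa u-\zeta}$, the vector $(1/\lambda_\delta)$ satisfies every equation (10) to within $n^{-\zeta/3}$.*

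*Proof.* Write $X\lesssim X'$ for $X\le Z^CX'$. Powers of $\log n$ are absorbed in this notation. Any fixed power of $Z$ can be made smaller than a prescribed positive power of $n$ by decreasing $\gamma$.

*Step 1: B-splines.* Let $B$ be the cardinal B-spline of degree $r-1$ supported on $[0,r]$, and put $\omega_k=(-1)^{m+k}\binom rk$. A *slot* of spacing $h$ is an interval $I=[z,z+rh]$, with knots $z+kh$ for $k=0,\dots,r$. Define
$$B_I(x)=B\{(x-z)/h\},\qquad D_Ig=\sum_{k=0}^r\omega_kg(z+kh).$$
The $r$th distributional derivative of $B$ has mass $(-1)^k\binom rk$ at $k$. Integration by parts gives
$$\int g^{(m)}B_I^{(m)}=h^{1-r}D_Ig.\tag{13}$$
Also $\sum_k\omega_k=0$, and $b_0=\sum_k\omega_kB(k)=\int(B^{(m)})^2>0$.

*Step 2: the design.* Set
$$n_t=\lceil n^{1-\kappa u}\rceil,\qquad n_a=\Big\lfloor\frac n{3(r+1)E}\Big\rfloor,\qquad n_f=\Big\lfloor\frac n{3(r+1)Sn_t}\Big\rfloor.$$
For small $\gamma$, we have $n_a\ge n_t$ and $n_f\ge1$. Let $\tau$ be the integer power of two with $n_t\le n_f\tau^{r-1}<2^{r-1}n_t$, and put
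$$h=\frac1{r(E+n_t\tau)},\qquad\lambda_0=\frac{n_t}nh^{r-1}.$$
These choices give
$$(n_t\tau)^{r-1}\le CSn_t^{r+1}/n\le CSn^{r-u(2r+1)/2}.\tag{14}$$
Divide $[0,1]$ into consecutive slots $I_1,\dots,I_E$ of spacing $h$, followed by $n_t$ *filler slots* of spacing $\tau h$. Let $a=Z^{-C_3}$, where $C_3$ is a large integer depending only on $m$.

A *group* consists of $r+1$ sites, indexed by $k=0,\dots,r$. Certain covariates are assigned slots. At site $k$, each of these covariates equals the $k$th knot of its slot, and all other covariates equal zero. There are three kinds of groups.

| Group | One for each | Assignment of slots | Mean at site $k$ | Observations per site |
|---|---|---|---|---|
| Anchor | term $j$ | $I_j$ to both $\delta_j$ and $\delta_j'$ | $a\alpha_jB(k)$ | $n_a$ |
| Test | equation $\mathcal J$ | $I_j$ to $\delta_j$, for all $j\in\mathcal J$ | $a\beta_{\mathcal J}B(k)$ | $n_t$ |
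| Filler | covariate $\delta$ and filler slot $I$ | $I$ to $\delta$ | $0$ | $n_f$ |

Each kind uses at most $n/3$ observations. Put the remaining observations at the origin, with mean zero. All means are rational and bounded by one. Each $B_I$ vanishes at zero and at the knots of every other slot.

*Step 3: proof of (a).* Let $\theta\in[1,Z]^S$ solve the system, and define
$$\eta_\delta=a\sum_{j:\ \delta\in\{\delta_j,\delta_j'\}}\frac{\alpha_j\theta_\delta}{\theta_{\delta_j}+\theta_{\delta_j'}}B_{I_j}.$$
The function $\sum_\delta\eta_\delta(x_{\langle\delta\rangle})$ has the prescribed mean at every site. At test sites this is exactly (10). Moreover,
$$\sum_\delta\int(\eta_\delta^{(m)})^2\le a^2Z^3b_0h^{1-r}.$$
If $u\ge2r/(2r+1)$, then (14) gives $1/h\le CZ$, so the right side is at most one for large $C_3$.

Choose $\lambda_\delta=n^{-u/2}h^{r-1}/\theta_\delta$. By (14), these values lie in $[n^{-r-1},1]$. For any additive $g$, let $g_{jk}$ be its value at site $k$ of anchor group $j$. By (13) and $\sum_k\omega_k=0$,
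$$P_\lambda(\eta,g)=n^{-u/2}\sum_{j=1}^E\frac{a\alpha_j}{\theta_{\delta_j}+\theta_{\delta_j'}}\sum_{k=0}^r\omega_kg_{jk}.$$
Since $|g_{jk}|\le(n/n_a)^{1/2}\|g\|_n$, we have $|P_\lambda(\eta,g)|\lesssim n^{-u/2}\|g\|_n$. Let $f_\lambda$ be the noiseless fit, and take $g=\eta-f_\lambda$. By (3),
$$\|g\|_n^2=P_\lambda(f_\lambda,g)=P_\lambda(\eta,g)-P_\lambda(g)\lesssim n^{-u/2}\|g\|_n.$$
The squared bias is therefore $\lesssim n^{-u}$.

For the variance, fix a covariate. Each of its values is a knot of $I_1,\dots,I_E$ or comes from one of its own filler groups. The latter values lie in an interval of length $\ell_0=rn_t\tau h$ and have total mass $\mu_0=(r+1)n_tn_f/n$. Put $t=\mu_0\ell_0^{r-1}$, so that $t\le Cn_t^r\lambda_0$. For dyadic intervals of length $\ell=2^{-l}$,
$$W_l(v)\le(r+1)E+\min\{2+\ell_0/\ell,\ \mu_0\ell^{r-1}/v\}\le CE+(t/v)^{1/r}.$$
Lemma S1 now gives
$$\mathrm{df}_\delta(\lambda_\delta)\lesssim1+n_t(\lambda_0/\lambda_\delta)^{1/r}\lesssim1+n^{1-\kappa u-(\kappa-1/2)u/r}=1+n^{1-u}.$$
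Since $M\le mS$, (5) shows that the variance is also $\lesssim n^{-u}$. This proves (a).

*Step 4: small loss excludes small smoothing parameters.* Let $\hat f$ be a fit at an arbitrary $\lambda$. Within a group, let $e_k$ be the prescribed mean minus $\hat f$ at site $k$, and let $\bar\epsilon_k$ be the average of the group's errors there.

Consider the filler group for $\delta$ and $I$. The function $B_I(x_{\langle\delta\rangle})$ vanishes at all observations outside this group. The other covariates are constant within the group, so $D_I\hat f_\delta=-\sum_k\omega_ke_k$. Equations (3) and (13) give
$$-\lambda_\delta(\tau h)^{1-r}\sum_k\omega_ke_k=\frac{n_f}n\sum_kB(k)(e_k+\bar\epsilon_k).$$
If $\lambda_\delta\le\lambda_0$, then $\lambda_\delta(\tau h)^{1-r}\le n_f/n$, and hence
$$\Big\{\sum_kB(k)\bar\epsilon_k\Big\}^2\le C\sum_ke_k^2.$$
Multiply by $n_f/n$ and sum over the $n_t$ filler groups for $\delta$. We obtain $L(\lambda)\ge X_\delta/(Cn)$, where $X_\delta$ is chi-squared with $n_t$ degrees of freedom and does not depend on $\lambda$.

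Put $\xi=n^{-\zeta/2}$. Let $\Omega$ be the event that $X_\delta\ge n_t/2$ for all $\delta$ and $|\bar\epsilon_k|\le\xi$ at all test sites. Since $n_t\ge n^{1-\kappa}$ and $\zeta<1-\kappa$, its probability tends to one. On $\Omega$, for large $n$, the inequality $L(\lambda)\le n^{-\kappa u-\zeta}$ forces $\lambda_\delta>\lambda_0$ for every $\delta$.

*Step 5: proof of (b).* Work on $\Omega$, and suppose that $L(\lambda)\le n^{-\kappa u-\zeta}$. Every anchor or test site has at least $n_t$ observations, so $|e_k|\le\xi$ there.

Fix a term $j$. Abbreviate its indices to $\delta,\delta'$, and put $X=D_{I_j}\hat f_\delta$ and $X'=D_{I_j}\hat f_{\delta'}$. Applying the weights $\omega_k$ to the fitted values in its anchor group gives
$$X+X'=a\alpha_jb_0+O(\xi).$$
Now use $g(x)=B_{I_j}(x_{\langle\delta\rangle})-B_{I_j}(x_{\langle\delta'\rangle})$ in (3). This function vanishes on the whole design, except in the test group containing term $j$, where it equals $B(k)$. By (13),
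$$\lambda_\delta X-\lambda_{\delta'}X'=\lambda_0\sum_kB(k)(e_k+\bar\epsilon_k)=O(\lambda_0\xi).$$
Solving these two equations and using $\lambda_\delta>\lambda_0$, we find
$$D_{I_j}\hat f_{\delta_j}=a\alpha_jb_0\,\pi(1/\lambda_{\delta_j},1/\lambda_{\delta_j'})+O(\xi).$$
Finally, applying the weights $\omega_k$ to the test group of $\mathcal J$ gives
$$\sum_{j\in\mathcal J}D_{I_j}\hat f_{\delta_j}=a\beta_{\mathcal J}b_0+O(\xi).$$
Thus (10) holds at $(1/\lambda_\delta)$ with error $O(E\xi/a)\lesssim n^{-\zeta/2}$. This is at most $n^{-\zeta/3}$ for small $\gamma$. ∎

**Proof of Theorem 3.** Property (7) for one value of $\zeta$ implies it for every smaller value, so we may assume $\zeta<1-\kappa$. Take $\gamma$ from Lemma S5. Put $D(n)=\lfloor(\log_2n)^{1/2}\rfloor$ and $b(n)=\lfloor\log_8D(n)\rfloor$.

Given a formula with a large number $N$ of clauses, let $n$ be the least integer with $S(n)b(n)\ge4N$. Regularity gives $S(n)b(n)\le16N$. Consequently,
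$$S(n)\log\log n=\Theta(N),\qquad\log n=o(N).$$

Apply Lemma S4 with $D=D(n)$. Its $2D+\lceil N/b\rceil$ unknowns number at most $S(n)$; add unused unknowns to reach exactly $S(n)$. Since $D^{O(D)}=n^{o(1)}$, the system has size at most some integer $Z$ with $\max(\log n,2D)\le Z\le n^{2\gamma}$. For the same reason, $n^{-\zeta/3}\le D^{-C_2D}$.

Construct the problem of Lemma S5 and simulate its responses. Run the selector, supplying the mean vector, and stop it if it exceeds its time bound. Decode its output by Lemma S4(c), and accept only if the resulting assignment satisfies the formula.

An unsatisfiable formula is never accepted. For a satisfiable formula, Lemmas S4(b) and S5(a) give $R_*\le n^{-u+\zeta}$ and all the stated restrictions on $\eta$. By (7) and Lemma S5(b), it is accepted with probability at least $1/2-o(1)$. Two independent runs raise this above $2/3$.

All work outside the selector is polynomial in $n=2^{o(N)}$ and in the length of its output. A time bound $(\log n)^{c_2S(n)}$ therefore gives total time $2^{O(c_2N)+o(N)}$, with an absolute implied constant. This contradicts Assumption 1 for small $c_2$, and proves (a). In case (b), $n$ is polynomial in $N$, so a polynomial-time selector would put 3-SAT in BPP. ∎

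**Proof of Corollary 1.** If $S=O(\log n/\log\log n)$, then $(\log n)^{CS}$ is polynomial in $n$. Theorem 4 and $R_*\ge1/n$ give the first claim. Theorem 2 shows that $\kappa$ is attainable whenever $S=n^{o(1)}$. If some $\kappa'>\kappa$ were attainable, (7) would hold with $u=1$ and any $\zeta>0$ satisfying $\kappa'(1-\zeta)>\kappa+\zeta$. This contradicts Theorem 3. ∎

**Proof of Corollary 2.** We may assume $\zeta<1/10$. Apply Lemma S5 with $u=8/9$ and $Z=\lceil\log n\rceil$ to the single equation $\pi(\theta_1,\theta_2)=\beta$, for $\beta=1/2$ and for $\beta=1/3$. Both equations have solutions in $[1,2]^2$.

The two problems have the same design, and their means differ only in the test group, which has $O(n^{1/5})$ observations. Couple their errors, subsamples and any other randomness. With probability $1-o(1)$, the subsample misses the test group and the two selected ratios agree. One ratio cannot satisfy both equations to within $n^{-\zeta/3}$. By Lemma S5(b), the two probabilities of $L(\hat\lambda)\le n^{-4/5-\zeta}$ sum to at most $1+o(1)$. ∎

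### S4 Proof of Theorem 4

We use the following case of Theorem 1.1 of Renegar (1992). Whether an integer polynomial of degree at most $k\ge2$ in $s$ variables has a real zero can be decided in time $k^{O(s)}$ times a polynomial in the bit length of its coefficients.

If $\|Y\|_n>n$, which has probability $O(1/n)$, the algorithm returns an arbitrary vector. Assume otherwise. There are at most $(C\log n)^S$ boxes. On a box with centre $\theta^0$, write $\theta_\delta=\theta_\delta^0(1+z_\delta/3)$ with $z\in[-1,1]^S$. Put
$$K(z)=\sum_\delta\theta_\delta K_\delta,\qquad F=\{I+K(0)\}^{-1}.$$
Since the $K_\delta$ are positive semidefinite,
$$\|F^{1/2}\{K(z)-K(z')\}F^{1/2}\|\le\|z-z'\|_\infty/3.$$
It follows that $\|A(z)-A(z')\|\le\|z-z'\|_\infty$. It also follows that
$$\{I+K(z)\}^{-1}=\sum_{i\ge0}\big[-F\{K(z)-K(0)\}\big]^iF,$$
and that truncation at degree $k=\lceil5\log_2n\rceil$ has error at most $3^{-k}$ in operator norm.

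Substituting the truncated series in $U$ gives a polynomial $p(z)$ of degree at most $2k$, with $|p-U|=O(n^{-3})$ on the box. It has at most $(2k+1)^S$ coefficients. They are rational, with a common denominator of polynomial bit length, and can be computed by multiplying matrix polynomials within the stated time.

For a rational $v$, a sub-box $\prod_\delta[a_\delta,b_\delta]$ contains a point with $p(z)\le v$ exactly when
$$\{v-p(z)-w_0^2\}^2+\sum_{\delta=1}^S\{(z_\delta-a_\delta)(b_\delta-z_\delta)-w_\delta^2\}^2$$
has a real zero in $(z,w)$. This polynomial has $2S+1$ variables and degree at most $4k$. Each such test therefore costs $(\log n)^{O(S)}$ times a polynomial in the input length.

Bisect on $v$ to find a feasible value within $n^{-2}$ of the minimum of $p$. Then halve the coordinate intervals, always retaining a feasible sub-box, until all have length $2^{-k}$. Take the lower corner as the candidate for this box. The procedure uses $O(S\log n)$ tests, and the candidate minimises $U$ on the box to within $O(n^{-2})$.

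All candidates belong to the fixed family formed by the grids $2^{-k}\mathbb Z^S\cap[-1,1]^S$ in all boxes. Its log-cardinality is $O(S\log n)$. By the Lipschitz bound, its smallest risk is at most $R_*+O(n^{-5})$. Lemma S3 completes the proof. ∎

### S5 Proof of Theorem 5

Put $e=\{I-A(\lambda_*)\}\eta$, so that $\|e\|_n^2\le R_*$. By (4),
$$\Pi\eta=e+\sum_\delta\lambda_{*\delta}^{-1}K_\delta e.$$
Take $k=\min\{n,\lceil4S^{1/2}nR_*\rceil\}$. If $k<n$, let $x$ be the $(k+1)$th largest eigenvalue of $K_\delta/\lambda_{*\delta}$. Eigenvalue monotonicity in (4) gives
$$(k+1)\{x/(1+x)\}^2\le\operatorname{tr}A(\lambda_*)^2\le nR_*,$$
so $x\le S^{-1/4}$. Thus $\|(I-H_k)K_\delta\|/\lambda_{*\delta}\le S^{-1/4}$ for every $\delta$. This is also true when $k=n$. Hence
$$\|(I-H_k)\eta\|_n\le(1+S^{3/4})R_*^{1/2}.$$
The rank of $H_k$ is at most $M+Sk\le6S^{3/2}nR_*$. Its risk is therefore at most $10S^{3/2}R_*$, and Lemma S3 with $\zeta=1$ gives the result. ∎

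## References

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Advances in Neural Information Processing Systems* 22.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 331–355.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

Dell, H., Husfeldt, T., Marx, D., Taslaman, N. and Wahlén, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms* 10, article 21.

Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* 14, 1505–1511.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Conference on Learning Theory*.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer.

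Gu, C. and Wahba, G. (1991). Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Sci. Statist. Comput.* 12, 383–398.

Hastie, T. and Tibshirani, R. (1990). *Generalized Additive Models*. Chapman and Hall.

Helwig, N. E. and Ma, P. (2015). Fast and stable multiple smoothing parameter selection in smoothing spline analysis of variance models with large samples. *J. Comput. Graph. Statist.* 24, 715–732.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* 28, 734–755.

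Lokshtanov, D., Marx, D. and Saurabh, S. (2011). Slightly superexponential parameterized problems. *ACM-SIAM Symposium on Discrete Algorithms*.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15, 661–675.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 255–299.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Stephenson, W. T., Frangella, Z., Udell, M. and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *Advances in Neural Information Processing Systems* 34.

Sun, X., Zhong, W. and Ma, P. (2021). An asympirical smoothing parameters selection approach for smoothing spline ANOVA models in large samples. arXiv:2004.10271; journal version in *Biometrika* 108, 149–166.

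Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* 13, 1378–1402.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.

Wood, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *J. R. Statist. Soc.* B 73, 3–36.

Wood, S. N., Li, Z., Shaddick, G. and Augustin, N. H. (2017). Generalized additive models for gigadata. *J. Amer. Statist. Assoc.* 112, 1199–1210.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*.
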